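# Predicting the Pareto Front from a Degenerate Anchor Point: The Sharp Order in Riemannian Bi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPFA method of Liu, Absil and Chen approximates a Pareto front from weighted-sum minimizers and their tangent vectors. Its analysis requires unique minimizers and invertible Hessians. We determine how well a minimizer predicts the nearby front when both assumptions are dropped. For $C^k$ objectives on a compact $d$-dimensional manifold, the tangent equation is guaranteed to give the true velocity of the front at almost every weight if and only if $k\ge d$. For $k>d$, higher-order predictors attain every order below
$$\sigma=\frac{(k-1)^2}{d(k-2)+1},$$
at almost every weight and along a set of weights of density one. Moreover, the entire front, including its nonconvex parts, is covered up to length zero by countably many $C^{1+\alpha}$ curves, for every $\alpha<\sigma$. Test problems on every compact manifold show that $\sigma$ is sharp in both statements.

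## 1 Introduction

Continuation methods for multiobjective optimization solve a few scalarized problems and use derivatives to fill in the Pareto front between the solutions [2]. Their efficiency depends on how much one solution reveals about the nearby front.

Let $\mathcal M$ be a compact Riemannian manifold without boundary, of dimension $d\ge2$. Let $k\ge2$ be an integer and $F=(f_1,f_2)\in C^k(\mathcal M,\mathbb R^2)$. For a weight $\mu>0$, consider
$$S(\mu):=\min_{x\in\mathcal M}\varphi_\mu(x),\qquad \varphi_\mu:=f_1+\mu f_2. \tag{1}$$
We call $(\mu,x)$ an *anchor* if $x$ solves (1). Let $\gamma(\mu)$ be any selection of solutions, and set $\Phi:=F\circ\gamma$. The MPFA method [1] attaches to each anchor a solution $w$ of the *tangent equation*
$$\operatorname{Hess}\varphi_\mu(x)[w]=-\operatorname{grad}f_2(x). \tag{2}$$
If every minimizer is unique and has an invertible Hessian, then $w=\dot\gamma(\mu)$. In that case, Hermite interpolation with mesh size $\Delta$ approximates $\Phi$ with error $o(\Delta)$ [1, Lemma 5 and Theorem 2].

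These assumptions are hard to verify and often fail. The sparse PCA objectives in [1] are even, so their minimizers are never unique. Objectives with a continuous symmetry can have singular Hessians at all weights. In general $\gamma$ need not be continuous anywhere. Does (2) still describe the front, and to what order can the front be predicted from one anchor?

Existing analyses exclude this situation or perturb it away. Rates for path following are proved under strong convexity [3], and second-order sensitivity formulas usually assume growth conditions [4]. Nondegeneracy holds after almost every perturbation from a sufficiently rich family [5, 6, 7], but the single weight in (1) is not such a family. The recent work [8] concerns crossing singular points during continuation. Without nondegeneracy, concavity shows that $S$ agrees with a $C^2$ function outside a set of small measure [9, 10], but it does not relate $S''$ to (2).

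The closest earlier work is Yomdin's theory of maxima of smooth families, which derives higher-order differentiability from semialgebraic approximation [11, 12]. Applied directly, it approximates $S$ within $\varepsilon$ using $\varepsilon^{-d/k}$ cubes. This corresponds to order $k/d-1$ for $\Phi$, and improves on concavity only when $k>2d$. We show that the gain starts at $k>d$, and that the critical order is
$$\sigma:=\frac{(k-1)^2}{d(k-2)+1}=\frac kd-\frac{k-d}{d\,(d(k-2)+1)}. \tag{3}$$

Our contributions are the following.

- For $k\ge d$ and almost every weight, (2) is solvable at every minimizer, and every solution gives $\Phi'(\mu)$ (Theorem 1).
- For $k>d$, predictors determined by derivatives at one anchor attain every order below $\sigma$, and the whole front has the corresponding smoothness (Theorem 2).
- The threshold $d$ and the exponent $\sigma$ are sharp (Theorem 3). In particular, order four, the classical order of cubic Hermite interpolation, is guaranteed exactly when $k\ge4d+1$.

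Section 2 collects the tools. Section 3 treats the tangent equation and defines the predictors. Section 4 contains the error analysis, Section 5 the test problems, and Section 6 the conclusions.

## 2 Preliminaries

Throughout, $e:=d-1$ and $m:=k-d$. For $k>d$ we have $1<\sigma<k/d\le m+1$. For noninteger $\beta$, $C^\beta$ is the Hölder class. The letter $C$ denotes constants that may change from line to line. We use four classical facts.

**(P1)** The critical values of a $C^n$ function on a manifold of dimension at most $n$ form a null set [13].

**(P2)** A semiconcave function $v$ of one variable is twice differentiable at almost every $t$, in the sense that $v'_\pm(s)=v'(t)+v''(t)(s-t)+o(|s-t|)$.

**(P3)** If a real function has a nonzero derivative at every point of a set $E$ and maps $E$ to a null set, then $E$ is null.

**(P4)** Let $E\subset\mathbb R^n$ be compact. Let $P_z$, $z\in E$, be polynomials of degree at most $k$ with $D^j(P_z-P_{z'})(z')=o(|z-z'|^{k-j})$ uniformly, for $j\le k$. Then some $g\in C^k(\mathbb R^n)$ has Taylor polynomial $P_z$ at each $z\in E$ [14]. The construction uses a partition of unity, so each value $g(\zeta)$ is a convex combination of values $P_z(\zeta)$. The theorem also holds for $C^\beta$, with degree $\lfloor\beta\rfloor$ and remainders $O(|z-z'|^{\beta-j})$.

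The next lemma is standard. Applying it to Taylor polynomials is Yomdin's method [12].

**Lemma 1.** *Let $Z$ be the subset of a box $\prod_{i=1}^n[a_i,b_i]$ defined by at most $q$ polynomial inequalities of degree at most $q$. Then $Z$ can be partitioned into at most $C(n,q)$ cells with the following property. Any two points of a cell are joined in it by an absolutely continuous path whose first coordinate is monotone and whose $i$th coordinate has total variation at most $C(n,q)(b_i-a_i)$.*

*Proof.* Take a cylindrical algebraic decomposition adapted to $Z$. The number and complexity of its cells are bounded in terms of $n$ and $q$ [16]. Interpolating affinely across the bands that define a cell parametrizes it by a product of intervals and points, with affine first component. The image of a segment is a continuous semialgebraic path of bounded complexity. Each of its coordinates is therefore monotone and $C^1$ between boundedly many break points. ∎

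**Definition 1.** A smooth curve $c$ with $c(\mu)=x$ has *order $\alpha$* at the anchor $(\mu,x)$ if
$$\|F(c(\nu))-\Phi(\nu)\|=O(|\nu-\mu|^\alpha)$$
as $\nu\to\mu$ within a set of density one at $\mu$.

We often work in the following local model. Where $\mathrm df_2\neq0$, there are $C^k$ coordinates $(t,y)\in\mathbb R\times\mathbb R^e$ with $t=f_2$. Cover $\{\mathrm df_2\ne0\}$ by the interiors of countably many closed coordinate boxes $I_0\times Y$. In each box, write $f_1=g(t,y)$ and set
$$v(t):=\min_{y\in Y}g(t,y),\qquad A:=\{(t,y)\in\operatorname{int}(I_0\times Y):g(t,y)=v(t)\}.$$
The function $v$ is Lipschitz and semiconcave. Every efficient point in the open box belongs to $A$. On $A$ we have $g_y=0$, and $g_t=v'(t)$ whenever $v'(t)$ exists.

## 3 Prediction Method

We first show that, almost everywhere, each minimizer accounts for the whole second derivative of $v$.

**Lemma 2.** *Let $k\ge d$. For almost every $t$, the function $v$ is twice differentiable at $t$, and*
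$$v''(t)=g_{tt}+g_{ty}\cdot w$$
*at every $(t,y)\in A$, for every $w$ with $g_{yy}w+g_{ty}=0$.*

*Proof.* Where $v''(t)$ exists, the inequality $v(s)\le g(s,y+(s-t)w)$ gives $v''(t)\le g_{tt}+g_{ty}\cdot w$. Suppose that the inequality is strict, at some $p(t)=(t,y(t),w(t))$, for a set of $t$ of positive outer measure. The $C^1$ function $\Psi(t,y,w):=g_t+g_y\cdot w$ satisfies
$$\Psi=v'(t),\qquad \Psi_y=\Psi_w=0,\qquad \Psi_t>v''(t)\qquad\text{at }p(t).$$
By countable subadditivity, there are numbers $\lambda<\lambda'$, a compact box $\Omega$ on which $\Psi_t\ge\lambda'$, and a set $K$ of positive outer measure such that $p(K)\subset\Omega$ and
$$v'(s)-v'(t)\le\lambda(s-t)\qquad\text{for }t<s\text{ in }K. \tag{4}$$
Since $\Psi(s,y(s),w(t))=v'(s)$, we also have
$$v'(s)-v'(t)\ge\lambda'(s-t)-C|y(s)-y(t)|.$$
Thus $|s-t|\le C|y(s)-y(t)|$ on $K$. For small $R$, the points $(t,y(t))$, $t\in K$, are therefore covered by $CR^{-e}$ cubes of side $R$.

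On one such cube, let $\tilde\Psi$ be obtained by replacing $g$ with its Taylor polynomial of degree $k$. For some $\delta=\delta(R)\to0$, independent of the cube,
$$|\Psi_y-\tilde\Psi_y|\le\delta R^{k-2},\qquad|\Psi_w-\tilde\Psi_w|\le\delta R^{k-1}.$$
The points $p(t)$ over the cube thus lie in the set $Z$ of points of $\Omega$ over the cube at which $|\tilde\Psi_y|\le\delta R^{k-2}$ and $|\tilde\Psi_w|\le\delta R^{k-1}$. On $Z$, the function $\Psi$ satisfies twice these bounds.

If $t<s$ and $p(t),p(s)$ lie in one cell of $Z$, integrating $\mathrm d\Psi$ along the path of Lemma 1 gives
$$v'(s)-v'(t)\ge\lambda'(s-t)-C\delta R^{k-1}.$$
By (4), $s-t\le C\delta R^{k-1}$. Hence $K$ has outer measure at most $C\delta R^{k-1-e}=C\delta R^{k-d}$. This tends to zero, a contradiction. ∎

**Theorem 1.** *Let $k\ge d$. For almost every $\mu$, the map $\Phi$ is differentiable at $\mu$, equation (2) is solvable at every anchor $(\mu,x)$, and every solution $w$ satisfies $\mathrm dF(x)[w]=\Phi'(\mu)$. Consequently,*
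$$\|F(\operatorname{Exp}_x((\nu-\mu)w))-\Phi(\nu)\|=o(|\nu-\mu|).$$

*Proof.* Put $T:=f_2\circ\gamma$. At each anchor, $f_2(x)$ is a supergradient of the concave function $S$, so $T$ is nonincreasing. By (P2), we may assume that $S$ is twice differentiable at $\mu$. Then all minimizers have the same objective vector, and $T'(\mu)=S''(\mu)$. From $\Phi(\nu)=(S(\nu)-\nu T(\nu),T(\nu))$ we get $\Phi'(\mu)=S''(\mu)(-\mu,1)$.

Write $H=\operatorname{Hess}\varphi_\mu(x)$ and $G=\operatorname{grad}f_2(x)$. The function $\varphi_\nu(x')-S(\nu)$ is nonnegative and vanishes at $(\mu,x)$, so
$$-S''(\mu)\lambda^2+2\lambda\langle G,\xi\rangle+\langle\xi,H\xi\rangle\ge0\qquad\text{for all }\lambda,\xi.$$
Hence $G\perp\ker H$, and (2) is solvable. Taking $(\lambda,\xi)=(1,w)$ yields
$$S''(\mu)\le\langle G,w\rangle=-\langle w,Hw\rangle\le0 .$$
Since $\mathrm dF(x)[w]=\langle G,w\rangle(-\mu,1)$, it remains to prove that $S''(\mu)=\langle G,w\rangle$. If $S''(\mu)=0$, this is clear, and moreover $G=-Hw=0$.

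Now consider the weights with $S''(\mu)<0$. By (P1) and (P3), we may discard those for which $T(\mu)$ is a critical value of $f_2$ or is exceptional for Lemma 2 in some box. At the remaining weights $G\ne0$, so every minimizer lies in an open box.

Fix a box, and let $\Lambda$ be the measurable set of remaining weights that have a minimizer in its interior. Stationarity gives
$$\Phi(\nu)=(v(T(\nu)),T(\nu)),\qquad v'(T(\nu))=-\nu\qquad(\nu\in\Lambda). \tag{5}$$
Except at the countably many isolated points of $\Lambda$, differentiation gives
$$v''(T(\mu))\,S''(\mu)=-1. \tag{6}$$
In coordinates, write $w=(w_0,w_1)$. Then $w_0=\langle G,w\rangle<0$, because $Hw\ne0$ and $H$ is positive semidefinite. Equation (2) reads
$$g_{tt}w_0+g_{ty}\cdot w_1=-1,\qquad g_{ty}w_0+g_{yy}w_1=0 .$$
Lemma 2, applied to $w_1/w_0$, gives $v''(T(\mu))=-1/w_0$. By (6), $w_0=S''(\mu)$. ∎

To obtain higher orders, we differentiate the stationarity condition $m$ times.

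**Definition 2.** Let $k>d$. A *predictor* at an anchor $(\mu,x)$ is a smooth curve $c$ with $c(\mu)=x$ and
$$\|\operatorname{grad}\varphi_\nu(c(\nu))\|=O(|\nu-\mu|^{m+1}).$$
If $\operatorname{grad}f_2(x)=0$, we require $c$ to be constant. In a box, a *solution curve* through $(t,y)\in A$ is a $C^k$ curve $c$ in $\mathbb R^e$ with $c(t)=y$ and $g_y(s,c(s))=O(|s-t|^{m+1})$.

Finding a predictor means solving finitely many polynomial equations for its Taylor coefficients, the first of which is (2). Their solvability will follow from the next lemma, whose proof adapts Morse's induction [13].

**Lemma 3.** *Let $i,j\ge0$, $n\ge i+j$ and $E\subset\mathbb R\times\mathbb R^i$. For every $(t,y)\in E$ with $t$ outside a null set, there is a polynomial curve $c$ with $c(t)=y$ such that*
$$V(s,c(s))=o(|s-t|^j)$$
*for every $C^n$ function $V$ that is defined near $(t,y)$ and vanishes on $E$.*

*Proof.* We use induction on $i+j$. If $j=0$, take $c$ constant. If $i=0$, discard the isolated points of $E$; at the other points the Taylor polynomial of $V$ vanishes.

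Let $i,j\ge1$. Let $E^*$ consist of the points of $E$ at which every such $V$ has $\mathrm dV=0$. The partial derivatives of any such $V$ are $C^{n-1}$ and vanish on $E^*$. Apply the case $(i,j-1,n-1)$ to $E^*$ and integrate along the resulting curve. This settles the points of $E^*$.

The set $E\setminus E^*$ is covered by countably many open sets, in each of which $E$ lies in a $C^n$ hypersurface. Since $n\ge i$, (P1) lets us discard the critical values of $t$ on these hypersurfaces. What remains of them is covered by countably many $C^n$ charts $(t,y')\mapsto(t,\phi(t,y'))$ with $y'\in\mathbb R^{i-1}$. Apply the case $(i-1,j,n)$ to the preimage of $E$ in each chart. Map the resulting curve forward by $\phi$ and take its Taylor polynomial of degree $j$. ∎

For $k>d$, apply Lemma 3 with $E=A$ and $(i,j,n)=(e,m,k-1)$ to the components of $g_y$. Since $g_y\in C^{m+1}$, a solution curve passes through every $(t,y)\in A$ with $t$ outside a null set.

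## 4 Error and Convergence Analysis

In this section $k>d$. Each solution curve gives a smooth function that touches $v$ from above. The difficulty is that nearby values of $v$ may be attained in distant parts of the box. We first bound how often $v$ can switch between substantially different touching functions. We then transfer the estimate to the weighted sums.

Call $(t,y)\in A$ *flat* if all derivatives of $g_y$ of order at most $k-2$ vanish there. At any other point of $A$, some derivative of a component of $g_y$, of order between $0$ and $k-3$, vanishes and has nonzero gradient. Hence the nonflat points lie in finitely many $C^1$ hypersurfaces.

A *family* $\mathcal J$ is a compact set of pairs $a=(t_a,c_a)$, where $c_a$ is a polynomial solution curve of degree at most $m$ through the *base point* $(t_a,c_a(t_a))\in A$. We require it to be of one of two types:

- **(F)** all base points are flat and all $c_a$ are constant;
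- **(H)** all base points lie in a compact subset of one $C^1$ hypersurface.

Put $u_a(s):=g(s,c_a(s))$. On intervals of a fixed length around $t_a$, these functions are uniformly bounded in $C^k$ and satisfy $u_a\ge v$ and $u_a(t_a)=v(t_a)$. In particular, for nearby $t_a,t_b$,
$$u_a-u_b\ \text{ has a zero between }t_a\text{ and }t_b. \tag{7}$$

The same scales govern the upper and the lower bound. For $0<\tau<1$, set
$$r=\tau^{k-d},\qquad R=\tau^{k-1},\qquad h=\tau^{d(k-2)+1},\qquad\theta=r^{k-2}. \tag{8}$$
Then $h\le R\le r$, and
$$h=rR^e,\qquad\theta h=R^{k-1}=h^\sigma,\qquad\theta r=R^{k-d}. \tag{9}$$

**Lemma 4.** *Let $\mathcal J$ be a family, $0<\alpha<\sigma$ and $\eta>0$. There is a Borel set $X$ of measure less than $\eta$ such that*
$$0\le u_a(t_b)-v(t_b)\le C|t_a-t_b|^{1+\alpha}$$
*for all $a,b\in\mathcal J$ with $t_a,t_b\notin X$ and $|t_a-t_b|$ sufficiently small.*

*Proof.* Fix a positive integer $p$, to be chosen in Step 5. Let $L$ be a large power of two, and take $\tau=L^{-p}$ in (8). Constants may depend on $p$, but not on $L$.

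Put $\ell_0=r$ for type (F) and $\ell_0=R$ for type (H). The *levels* are $\ell=\ell_0,\ell_0/L,\dots,h$, and their number does not depend on $L$. A *block* of level $\ell$ is a product $J\times Q$ of a half-open dyadic interval of length $\ell$ and a half-open dyadic cube of side $R_\ell:=\max(\ell,R)$. An element of $\mathcal J$ belongs to the block containing its base point. For both types, at most $C\ell_0^{-e}r^{-1}$ blocks of level $\ell_0$ are occupied.

At every level,
$$R_\ell^{k-1}\le\theta\ell,\qquad |g_y(s,c_a(s))|\le C\theta\ell^2/R_\ell\quad\text{for }|s-t_a|\le\ell. \tag{10}$$
The first bound follows from $\ell^{k-2}\le\theta$ and $R^{k-1}=\theta h$. For the second, note that $|g_y|\le C\ell^{n+1}$, with $n=k-2$ for type (F) and $n=m$ for type (H). In both cases $n\ge1$ and $\ell^{n-1}R_\ell\le\ell_0^n\le\theta$.

Since $\ell^k\le\theta\ell^2$, Taylor's formula and Lagrange interpolation give the following estimate. If $|u^{(k)}|\le C$ on $J$, and $|u|\le C\theta\ell^2$ at $k$ points of $J$ at mutual distances at least $\ell/N$, then
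$$|u^{(i)}|\le CN^{k-1}\theta\ell^{2-i}\quad\text{on }J,\qquad i=0,1,2. \tag{11}$$

*Step 1: The elements of a block fall into at most $C$ classes, within which $|u_a-u_b|\le C\theta\ell^2$ on $J$.*

Take equally spaced nodes $s_0,\dots,s_{k-1}$ across $J$. For $i\ge1$, consider
$$\Psi(y,\xi):=g(s_i,y+\xi)-g(s_0,y),$$
where $y$ and $\xi$ range over cubes of sides $CR_\ell$ and $C\ell$. At the point $p_a:=(c_a(s_0),c_a(s_i)-c_a(s_0))$, it equals $u_a(s_i)-u_a(s_0)$. By (10), at $p_a$ we have
$$|\Psi_y|\le C\theta\ell^2/R_\ell,\qquad|\Psi_\xi|\le C\theta\ell. \tag{12}$$
Replacing $g$ by its Taylor polynomial of degree $k-1$ on the block changes $\Psi_y$ by at most $CR_\ell^{k-2}\ell$, and $\Psi_\xi$ by at most $CR_\ell^{k-1}$. By (10), these changes also obey (12). Thus all $p_a$ lie in a set $Z$ as in Lemma 1, on which (12) holds with a larger constant. Consequently, $\Psi$ oscillates by at most $C\theta\ell^2$ on each cell.

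Put $a$ and $b$ in the same class if they have the same cell for every $i$. By (11), $u_a-u_b$ is then within $C\theta\ell^2$ of a constant on $J$. Now (7) proves the claim.

*Step 2: Retiring long classes.*

Initially all elements are *active*. We pass through the levels in decreasing order. At level $\ell$, divide each $J$ into $L$ equal subintervals. Call a class *long* if the times $t_a$ of its active elements meet at least $2k$ subintervals. The active elements of long classes *retire*.

The elements that remain active in a block meet at most $C$ subintervals. They therefore occupy at most $C(R_\ell/R_{\ell/L})^e$ blocks of time length $\ell/L$. After level $h$, the number of blocks occupied by active elements is at most
$$C\ell_0^{-e}r^{-1}(\ell_0/R)^e=C/h.$$
These blocks have time length $h/L$. We discard their time intervals, which have total measure at most $C/L$.

*Step 3: Retired elements form few bundles.*

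Label each long class by the first $2k$ subintervals that its active elements meet. A *bundle* consists of all elements that retire over the same $J$ with the same label, whatever their cube $Q$. There are at most $L^{2k}$ bundles over $J$.

Let $a,b$ lie in one bundle. Each subinterval of the label contains a time $t_{a'}$ with $a'$ in the class of $a$. At that time,
$$u_a\le v+C\theta\ell^2\le u_b+C\theta\ell^2.$$
The same holds with $a$ and $b$ exchanged. Hence each of these subintervals contains a point where $|u_a-u_b|\le C\theta\ell^2$. Using every second subinterval in (11), we obtain
$$|(u_a-u_b)^{(i)}|\le\kappa\ell^{2-i}\quad\text{on }J,\qquad i=0,1,2,\qquad\kappa:=CL^{k-1}\theta .$$
This is an approximate form of the crossing argument for lower envelopes [17].

*Step 4: On most intervals of length $h$, a bundle is close to one polynomial.*

Fix $b$ in a bundle, and set $U_a(s):=u_a(s)-u_b(s)-\kappa(s-s_0)^2$. Each $U_a$ is concave on $J$, with $|U_a'|\le3\kappa\ell$ and $|U_a''|\le3\kappa$. At $t_a$, the infimum of these functions over the bundle is attained by $U_a$. So $\lambda_a:=U_a'(t_a)$ is a supergradient of this infimum, and $\lambda_a\ge\lambda_{a'}$ whenever $t_a<t_{a'}$.

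It follows that the oscillations of $\lambda_a$ over the dyadic intervals $I\subset J$ of length $h$ sum to at most $6\kappa\ell$. Discard every $I$ on which the oscillation exceeds $L^{3k}\theta h$. This removes measure at most $CL^{-2k-1}\ell$ for each bundle, and at most $C/L$ in total.

If $t_a,t_{a'}$ lie in a remaining interval $I$, then $|u_a'-u_{a'}'|\le CL^{3k}\theta h$ on $I$. By (7) and Taylor's formula, the functions $u_a$ of the bundle with $t_a\in I$ are all within
$$\varepsilon:=CL^{3k}\theta h^2=CL^{3k}h^{1+\sigma}$$
of one polynomial of degree less than $k$ on $I$.

*Step 5: Conclusion.*

Over a remaining interval $I$, all levels together supply at most $CL^{2k}$ such polynomials $P_i$. Mark the endpoints of $I$, and the zeros in $I$ of those $P_i-P_j\pm2\varepsilon$ that are not identically zero. There are at most $CL^{4k}$ marks. Discard the times within distance $h_L:=hL^{-4k-1}$ of a mark. The set $X_L$ of all discarded times has measure at most $C/L$.

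Let $t_a,t_b\notin X_L$ with $|t_a-t_b|\le h_L$. Both elements have retired, and no mark lies between their times. Let $P_i,P_j$ be their polynomials. By (7), $|P_i-P_j|\le2\varepsilon$ somewhere between $t_a$ and $t_b$, and hence everywhere between them. Therefore
$$u_a(t_b)-v(t_b)=u_a(t_b)-u_b(t_b)\le4\varepsilon .$$
Since $\alpha<\sigma$, we can choose $p$ so large that $\varepsilon\le Ch_L^{1+\alpha}$. Let $X$ be the union of the sets $X_L$ over all sufficiently large powers of two. Its measure is less than $\eta$. The ratio $h_L/h_{2L}$ is constant, so choosing $L$ with $h_{2L}<|t_a-t_b|\le h_L$ completes the proof. ∎

**Lemma 5.** *Let $\alpha\in(1,\sigma)$ be noninteger. There are countably many compact sets $K_i$ and functions $v_i\in C^{1+\alpha}(\mathbb R)$, with $v_i=v$ on $K_i$, such that the following holds for almost every $t$. For every solution curve $c$ through a point $(t,y)\in A$, there is $i$ such that $t$ is an accumulation point of $K_i$ and $u(s):=g(s,c(s))$ satisfies*
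$$u(s)-v_i(s)=O(|s-t|^{1+\alpha}),\qquad u'(s)-v_i'(s)=O(|s-t|^\alpha). \tag{13}$$

*Proof.* At a flat point, replacing $c$ by the constant $y$ changes $u$ by $O(|s-t|^k)$. At other points, replacing $c$ by its Taylor polynomial of degree $m$ gives a solution curve and changes $u$ by $O(|s-t|^{2m+2})$. Both exponents exceed $1+\alpha$, and the resulting pairs are covered by countably many families.

Apply Lemma 4 to each family with $\eta=1,\frac12,\frac13,\dots$, and let $E$ be one of the sets $\{t_a:a\in\mathcal J\}\setminus X$. By Egorov's theorem, $E$ is, up to a null set, a countable union of compact sets $K$ on which the density ratios of $E$ tend to one uniformly.

For $t\in K$, choose $a$ with $t_a=t$, and let $P_t$ be the Taylor polynomial of $u_a$ at $t$ of degree $\lfloor1+\alpha\rfloor$. For nearby $t<t'$ in $K$, Lemma 4 gives $|P_t-P_{t'}|\le C|t-t'|^{1+\alpha}$ on $E\cap[t,t']$. This set fills at least half of $[t,t']$. The Remez and Markov inequalities then give
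$$|(P_t-P_{t'})^{(j)}|\le C|t-t'|^{1+\alpha-j}\quad\text{on }[t,t'].$$
By (P4), $v|_K$ has an extension $v_K\in C^{1+\alpha}(\mathbb R)$.

Discard the isolated points of $K$. At any other $t\in K$, and for any $c$ whose replacement lies in $\mathcal J$, the $C^{1+\alpha}$ function $u-v_K$ is $O(|s-t|^{1+\alpha})$ along $K$. Its Taylor polynomial at $t$ therefore vanishes, which gives (13). ∎

**Theorem 2.** *Let $k>d$ and $0<\alpha<\sigma$.*

**(i)** *For almost every $\mu$, every anchor $(\mu,x)$ has a predictor, and every predictor has order $\alpha$.*

**(ii)** *For almost every $\mu$, the geodesics of Theorem 1 have order $\min(2,\alpha)$.*

**(iii)** *Apart from a set of length zero, the entire Pareto front is covered by countably many $C^{1+\alpha}$ curves.*

*Proof.* We may assume that $\alpha>1$ is noninteger.

(i) First consider the weights with $S''(\mu)<0$. We use the notation of the proof of Theorem 1. By (P3), we may assume that $t=T(\mu)$ avoids the null sets of Lemmas 3 and 5 in every box. Let $\Lambda_i$ consist of those $\nu\in\Lambda$ for which $T(\nu)$ is an accumulation point of $K_i$. We may also assume that $\mu$ is a density point of every $\Lambda_i$ containing it.

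Take a solution curve $\bar c$ through $x=(t,y)$. The function $\nu(s):=-g_t(s,\bar c(s))$ is $C^{k-1}$ and satisfies $\nu(t)=\mu$. By Lemma 2 and (6), $\nu'(t)=-v''(t)\ne0$. Reparametrize $(s,\bar c(s))$ by $\nu$, and take its Taylor polynomial of degree $m$ in normal coordinates. Since $k-1\ge m+1$, the result is a predictor.

Now let $c$ be any predictor, and put $\hat T:=f_2\circ c$. Its velocity solves (2), so $\hat T'(\mu)=S''(\mu)\ne0$. Reparametrizing by $\hat T$ gives a solution curve. Let $u$ and $v_i$ be as in Lemma 5. Then $\mu\in\Lambda_i$, and (5) holds on $\Lambda_i$ with $v_i$ in place of $v$. In particular, $v_i''(t)\ne0$.

By Definition 2, $u'(\hat T(\nu))=-\nu+O(|\nu-\mu|^{m+1})$. Together with (5) and (13), this gives
$$v_i'(\hat T(\nu))-v_i'(T(\nu))=O(|\nu-\mu|^\alpha)\qquad(\nu\in\Lambda_i).$$
Hence $\hat T-T=O(|\nu-\mu|^\alpha)$ on $\Lambda_i$. By (13), the same bound holds for $u(\hat T)-v_i(T)$. These are the two components of $F\circ c-\Phi$.

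Next consider the weights with $S''(\mu)=0$. Here $x$ is critical for both objectives, the predictor is constant, and $T(\mu)$ is a critical value of $f_2$. On a coordinate cube of side $\rho$, the critical points of $f_2$ lie in the set where the gradient of its Taylor polynomial of degree $k-1$ is at most $C\rho^{k-1}$. By Lemma 1, the critical values of $f_2$ are therefore covered by $C\rho^{-d}$ intervals of length $C\rho^k$. Their preimages under the monotone function $T$ are intervals.

Take $\rho=2^{-n}$. Since $k/\alpha>d$, the Borel–Cantelli lemma shows that, for large $n$, almost every $\mu$ is farther than $\rho^{k/\alpha}$ from the endpoints of these preimages. Thus $T(\nu)-T(\mu)=O(|\nu-\mu|^\alpha)$. Finally, optimality at $\mu$ and at $\nu$ gives
$$|f_1(\gamma(\nu))-f_1(x)|\le\max(\mu,\nu)\,|T(\nu)-T(\mu)|.$$

(ii) By Theorem 1, the images under $F$ of the geodesic and of a predictor have the same derivative at $\mu$. They therefore differ by $O(|\nu-\mu|^2)$.

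(iii) Between two points of the front, the increments of $f_1$ and $f_2$ have opposite signs. So the front is a Lipschitz graph over the coordinate $f_1-f_2$. By (P1), the efficient points with $\mathrm dF=0$ contribute length zero.

An efficient point with $\mathrm df_2\ne0$ lies in some set $A$ and has image $(v(t),t)$. Since $v$ is Lipschitz, Lemmas 3 and 5 cover these images, up to length zero, by the graphs of the $v_i$. The case $\mathrm df_1\ne0$ is symmetric. ∎

Theorem 2 gives a convergence statement on grids. Choose a predictor $c_\mu$ measurably for almost every $\mu$. Sample the weights $\mu_j=(j+\xi)\Delta$, with $\xi$ uniform in $[0,1)$, and set $\tilde\gamma:=c_{\mu_j}$ on $[\mu_j,\mu_{j+1})$.

**Corollary 1.** *Let $k>d$ and $\alpha<\sigma$. In any compact interval of positive weights, the expected measure of $\{\nu:\|F(\tilde\gamma(\nu))-\Phi(\nu)\|>\Delta^\alpha\}$ tends to zero as $\Delta\to0$.*

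*Proof.* The expectation is at most the integral, over a slightly larger interval of weights $\mu$, of the proportion of $[\mu,\mu+\Delta]$ on which $\|F\circ c_\mu-\Phi\|>\Delta^\alpha$. By Theorem 2(i), with an exponent in $(\alpha,\sigma)$, this proportion tends to zero almost everywhere. Dominated convergence applies. ∎

## 5 Extremal Test Problems

We now construct problems that attain these bounds. As in Whitney's example [15], the digits of one variable are encoded in the other variables. The first lemma turns such an encoding into a bi-objective problem.

**Lemma 6.** *Let $\psi:\mathbb R\to[0,\frac12]$ be nondecreasing, and let $z(t)=(t,y(t))\in[0,1]^d$ for $0<t<1$. Suppose that, uniformly as $|z(t)-z(t')|\to0$,*
$$|\psi(t)-\psi(t')|=o(|z(t)-z(t')|^{k-1}). \tag{14}$$
*Put $V(t):=\frac12t^2-t-\int_0^t\psi$. Then there are $f_1\in C^k(\mathcal M)$ and $f_2\in C^\infty(\mathcal M)$ whose Pareto front contains $\{(V(t),t):0<t<1\}$ and for which*
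$$T(\mu)-\psi(T(\mu))=1-\mu\qquad(\tfrac12<\mu<1). \tag{15}$$
*For these weights, all minimizers lie in a chart whose first coordinate is $f_2$, and the Hessian of $\varphi_\mu$ at each of them is $\operatorname{diag}(1,0,\dots,0)$.*

*Proof.* The function $v(t):=-\int_0^t\psi$ is concave, so
$$P_t(s,y):=v(t)-\psi(t)(s-t)\ge v(s).$$
At $z(t')$ we have $|P_t-P_{t'}|\le|t-t'|\,|\psi(t)-\psi(t')|$. By (14), this field of affine functions extends continuously to the closure $E$ of $z((0,1))$ and satisfies (P4). We obtain $g\in C^k(\mathbb R^d)$ with $g(s,y)\ge v(s)$ everywhere. On $E$, equality holds and $D^2g=0$.

Choose a smooth map $\Xi:\mathcal M\to\mathbb R^d$ that restricts to a chart onto a neighborhood of $[0,1]^d$, and identify $E$ with its copy in this chart. Choose a smooth function $b$ on $\mathcal M$ whose zero set is $E$. Let $f_2$ be the first component of $\Xi$, and set
$$f_1:=g\circ\Xi+\tfrac12f_2^2-f_2+b^4 .$$
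Then $f_1\ge V(f_2)$, with equality exactly on $E$. Since $V$ is strictly decreasing on $(-\infty,1)$, each $z(t)$ is efficient.

At a minimizer of $V(t)+\mu t$ over $\mathbb R$, the one-sided derivatives force $t-\psi(t)=1-\mu$. For $\frac12<\mu<1$, this implies $0<t<1$. Hence all minimizers of $\varphi_\mu$ lie in $E$, and the remaining claims follow. ∎

**Theorem 3.** *On every $\mathcal M$ there are $C^k$ objectives with the following properties.*

**(i)** *If $2\le k<d$, then for every $\mu\in(\frac12,1)$, every solution $w$ of (2) at every minimizer satisfies $\mathrm dF(x)[w]=\frac12\Phi'(\mu)\ne0$.*

**(ii)** *If $k\ge d$, then for almost every $\mu\in(\frac12,1)$, no smooth curve has order $\alpha>\sigma$ at any anchor $(\mu,x)$. Moreover, an arc of the Pareto front meets every $C^{1+\alpha}$ curve, $\alpha>\sigma$, in a set of length zero.*

*Proof.* Let $B=2^e$, and identify the digits in base $B$ with the elements of $\{0,1\}^e$. For a digit sequence $\omega$, put
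$$\Gamma(\omega):=\sum_{i\ge1}2^{-i}i^{-1}\omega_i\in[0,1]^e .$$
If $\omega$ and $\omega'$ differ at some position at most $i$, comparing the first differing term with the tail gives
$$|\Gamma(\omega)-\Gamma(\omega')|\ge2^{-i}(i+1)^{-2}. \tag{16}$$
In both parts we define $\psi$ on $[0,1]$ and extend it by constants.

(i) Let $\psi(t)=t/2$, and let $y(t)$ be $\Gamma$ applied to the digits of $t$. If $t,t'$ first differ at position $i$, then $|t-t'|\le B2^{-ei}$. Since $k-1<e$, (16) implies (14). By (15), $T'(\mu)=-2$. The Hessian in Lemma 6 gives $\mathrm df_2(x)[w]=-1$. Both $\Phi'(\mu)$ and $\mathrm dF(x)[w]$ are multiples of $(-\mu,1)$, so the claim follows.

(ii) Define $r_n,R_n,h_n,\theta_n$ by (8) with $\tau=B^{-(n+1)!}$, for $n\ge1$. The identities (9) hold for $k=d$ as well. Write $R_n=2^{-M_n}$ and $\Sigma_n=M_1+\dots+M_n$, and set
$$\psi_n(t):=h_n\lfloor t/h_n\rfloor .$$
Since $h_n=r_nB^{-M_n}$, the residue of $\psi_n(t)$ modulo $r_n$ is described by a string of $M_n$ digits. Let $y(t)$ be $\Gamma$ applied to the concatenation of these strings. We claim that
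$$\theta_n|\psi_n(t)-\psi_n(t')|\le C_n|z(t)-z(t')|^{k-1},\qquad 1\le C_n=h_n^{-o(1)}. \tag{17}$$

Let $D:=|\psi_n(t)-\psi_n(t')|>0$. If $D\ge r_n/2$, then $|t-t'|\ge D-h_n\ge D/2$, and so $\theta_nD=r_n^{k-2}D\le4^k|t-t'|^{k-1}$.

If $D<r_n/2$, the two residues differ by at least $D$. Let $j\le M_n$ be the first position at which their strings differ. Then $D\le Br_n2^{-ej}$, and (9) gives
$$\theta_nD\le BR_n^{k-d}2^{-ej}\le B2^{-j(k-1)} .$$
By (16), $|y(t)-y(t')|\ge2^{-j-\Sigma_{n-1}}(\Sigma_n+1)^{-2}$. Since $\Sigma_{n-1}=o(M_n)$, this proves (17).

Now set
$$\psi:=\sum_{n\ge1}2^{-n-1}C_n^{-1}\theta_n\psi_n .$$
A nonzero increment of $\psi_n$ is at least $h_n$. So, by (17), each fixed term has zero increment once $|z(t)-z(t')|$ is small enough. Summing (17) over the other terms proves (14), and Lemma 6 applies. The jumps of the $n$th term have size
$$a_n:=2^{-n-1}C_n^{-1}\theta_nh_n=h_n^{\sigma+o(1)} .$$

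Let $\alpha>\sigma$. We show that there are no $t\in(0,1)$ and polynomial $P$ with
$$\psi(s)-P(s)=O(|s-t|^\alpha)\quad\text{on a set of density one at }t. \tag{18}$$
Choose $t_n\in h_n\mathbb Z\setminus h_{n-1}\mathbb Z$ within distance $h_n$ of $t$. On $(t_n-h_n,t_n+h_n)$, the earlier terms of $\psi$ are constant, and the $n$th term has a single jump. The later terms sum to a linear function, up to an error of at most $h_{n+1}=o(a_n)$. Also $h_n^\alpha=o(a_n)$.

If (18) held, there would thus be affine functions $\ell_n$ such that the polynomials $\zeta\mapsto(P-\ell_n)(t_n+h_n\zeta)/a_n$ converge in measure on $(-1,1)$ to the unit step function. This is impossible, because polynomials of bounded degree form a closed set under convergence in measure.

By (15) and monotonicity, $|T(\nu)-T(\nu')|\ge|\nu-\nu'|$ on $(\frac12,1)$. As a sum of monotone step functions, $\psi$ has derivative zero almost everywhere. Hence (15) gives $T'(\mu)=-1$ for almost every $\mu\in(\frac12,1)$.

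Suppose that a smooth curve $c$ has order $\alpha$ at such a weight, along a Borel set $\Lambda$ of density one. Since $\alpha>1$, the smooth function $\hat T=f_2\circ c$ has $\hat T'(\mu)=-1$. For $s=T(\nu)$ with $\nu\in\Lambda$, equation (15) then gives
$$\psi(s)=s-1+\hat T^{-1}(s)+O(|s-T(\mu)|^\alpha).$$
The set $T(\Lambda)$ has density one at $T(\mu)$, because $T$ does not decrease measure and $T'(\mu)=-1$. So (18) holds, a contradiction.

Finally, suppose that a $C^{1+\alpha}$ curve meets the graph of $V$ over $(0,1)$ in positive length. Since $V$ is Lipschitz there, it agrees with a $C^{1+\alpha}$ function on a set of positive measure. Their derivatives agree almost everywhere on this set, which again yields (18). ∎

**Remark 1.** In both test problems, $y$ is continuous outside a countable set and $T$ is injective on $(\frac12,1)$. The minimizer is therefore unique for all but countably many of these weights. Assuming uniqueness almost everywhere would not improve Theorems 1 and 2.

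**Corollary 2.** *Let $q\ge2$ be an integer. Every $C^k$ problem on $\mathcal M$ admits curves of order $q$ at almost every weight if and only if $k\ge qd+1$.*

*Proof.* For $k\ge d$, the number $\sigma-q$ has the sign of $(k-qd)(k-2)-(q-1)$. This is positive for $k\ge qd+1$ and negative for $k\le qd$, so Theorems 2 and 3 apply. For $k<d$, use the $C^d$ test problem. ∎

## 6 Conclusions

Without uniqueness or invertible Hessians, the accuracy of a local prediction of the Pareto front is governed by the smoothness of the objectives relative to the dimension. The tangent equation of MPFA remains correct in objective space at almost every weight once $k\ge d$. With one derivative fewer, it can be wrong on a whole interval of weights. Above the threshold, the critical order is $(k-1)^2/(d(k-2)+1)$.

These results concern prediction from one global minimizer. They do not justify interpolating between two arbitrary minimizers, which may be far apart. For $k>d$, we have not decided whether the endpoint order $\sigma$ is attained, or which order holds if the set of density zero allowed in Definition 1 must be empty.
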